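# Minimax Dynamic Regret for Nonsmooth Online Convex Optimization with Exact Subgradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization (OCO) with Lipschitz costs, where the learner observes one exact subgradient per round and competes with the per-round minimizers. Yang et al. (2016) asked whether regret proportional to the path length of these minimizers is achievable and, if not, what the best rate is. The nonsmooth case with exact subgradients has remained open, with an upper bound of $O(\sqrt{TB})$ for path length at most $B\in[1,T]$. We settle it in every fixed dimension: the minimax regret is $\Theta(BL/\ln L)$, where $L=3+\ln(T/B)$. We also give an algorithm with regret $O(B(\sqrt{dL}+L))$ in dimension $d$, and show that its dependence on $d$ is optimal up to a factor $\sqrt L$. Both algorithms treat each subgradient as a time-varying constraint on the unknown minimizer and penalize the distance to the resulting feasible set. This adapts a device that Supantha and Sinha (2025) used for constrained OCO.

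## 1 Introduction

In OCO, a learner picks actions $x_1,\dots,x_T$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays a convex cost $f_t(x_t)$ in round $t$. The *worst-case dynamic regret* compares its total cost with that of a player who minimizes every $f_t$ separately. The difficulty of an instance is measured by the distance $\mathcal P_T^\star$ traveled by these minimizers.

If $f_t$ is revealed in full, playing the previous minimizer gives regret $O(1+\mathcal P_T^\star)$. With noisy gradients, the rate deteriorates to about $\sqrt{T(1+\mathcal P_T^\star)}$. Yang et al. (2016, Section 2.1), who proved both facts, asked what is achievable from gradient feedback. For exact gradients, they recovered the linear rate under the following condition.

**Assumption 1 (Smoothness and Vanishing Gradients).** Each $f_t$ is smooth, and $\nabla f_t$ vanishes at some point of $\mathcal X$.

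This excludes the absolute loss, the hinge loss, and smooth problems with a binding domain constraint. For general Lipschitz costs, their Table 1 records no improvement over the noisy rate. To our knowledge, none has appeared since.

Our starting point is the work of Supantha and Sinha (2025) on constrained OCO without a common feasible point. They add to the cost a multiple of the distance to the current feasible set. The penalty vanishes on feasible comparators, so a dynamic regret bound for the penalized costs also controls the learner's constraint violation.

Our problem has no time-varying constraints, but we can create them. A subgradient $\nabla_t$ at $x_t$ certifies that the minimizers of $f_t$ lie in the halfspace
$$H_t=\{v:\langle\nabla_t,v-x_t\rangle\le0\}.$$
When the minimizers move, these halfspaces need not share a point. Nevertheless, a penalty on the distance to $H_t$ costs the benchmark nothing. We use it to pay for the instability that ordinarily produces the factor $\sqrt T$.

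**Our Contribution.** Let $\mathcal P_T^\star\le B$ with $1\le B\le T$, and put $L=3+\ln(T/B)$. In this summary, the diameter and the Lipschitz constant equal one.

1. Our first algorithm has regret $O(B(\sqrt{dL}+L))$ without Assumption 1. It also satisfies a small-loss bound against every comparator sequence.
2. Our second algorithm has regret $O_d(BL/\ln L)$.
3. Every learner, even a randomized one, incurs regret $\Omega(BL/\ln L)$. Hence the linear rate is unattainable, and the second algorithm is minimax optimal in every fixed dimension. On a Euclidean ball, we also prove a lower bound of $\Omega(\min\{B\sqrt d,\sqrt{TB}\})$.

When $d$ grows, a gap of at most $O(\sqrt L)$ remains between the upper and lower bounds.

### 1.1 Related Works

**Dynamic Regret:** Zinkevich (2003) introduced path-length bounds. Zhang et al. (2018) obtained the optimal rate $O(\sqrt{T(1+\mathcal P_T)})$ against arbitrary comparators of path length $\mathcal P_T$. Bounds linear in $\mathcal P_T^\star$ are known under smoothness combined with vanishing gradients or strong convexity (Yang et al., 2016; Mokhtari et al., 2016). The small-loss dynamic bounds of Zhao et al. (2020) also require smoothness.

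**Cutting Planes and Contextual Search:** The case $\mathcal P_T^\star=0$ corresponds to the cutting-plane game of Gollapudi et al. (2021). The optimal rate $\Theta(\sqrt d)$ was recently obtained for its inverse-optimization version by Sakaue (2026a), and for the game itself by Gupta et al. (2026). Paes Leme et al. (2022) and Sakaue (2026b) prove nonsmooth small-loss bounds. All these results use a fixed comparator.

For a target moving arbitrarily on a line, Paes Leme et al. (2021) bound the absolute error by the movement, up to logarithmic factors and an additive term. Feng and Rezaeimoghadam (2026) study the different objective of revenue in non-stationary contextual pricing.

**Convex Body Chasing:** Argue et al. (2020) and Sellke (2020) obtain competitive algorithms from Steiner points of work functions. Our first algorithm is a Gaussian version of Sellke's functional Steiner point, and our second uses his theorem as a subroutine. Chasing controls the distance to a revealed set. Our regret instead depends on how deep the hidden minimizer lies inside $H_t$, which is never observed.

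| Reference | Regret | Feedback | Assumptions |
|---|---|---|---|
| Yang et al. (2016) | $O(B)$ | Entire function | None |
| Yang et al. (2016) | $O(B)$ | Gradient | Assumption 1 |
| Yang et al. (2016); Zhang et al. (2018) | $O(\sqrt{TB})$ | Subgradient | None |
| Gupta et al. (2026); Sakaue (2026b) | $O(\sqrt d)$ | Subgradient | $\mathcal P_T^\star=0$ |
| **Algorithm 1** | $O(B(\sqrt{dL}+L))$ | Subgradient | None |
| **Algorithm 2** | $O(BL/\ln L)$ | Subgradient | Fixed $d$ |
| **Lower bound** | $\Omega(BL/\ln L)$ | Subgradient | Any $d\ge1$ |

*Table 1: Worst-case dynamic regret for convex Lipschitz costs.*

## 2 Problem Statement and Performance Metrics

The decision set $\mathcal X\subseteq\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. The costs $f_t:\mathbb R^d\to\mathbb R$ are convex and $G$-Lipschitz. After playing $x_t\in\mathcal X$, the learner observes only a subgradient $\nabla_t\in\partial f_t(x_t)$. We write $f_t^\star=\min_{\mathcal X}f_t$, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

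**Definition 1 (Path Length).** For an interval $I$ of rounds, let $\mathcal P_I(u)=\sum_{t:\,t,t+1\in I}\|u_{t+1}-u_t\|$. We write $\mathcal P_T(u)$ when $I=[T]$. The smallest value of $\mathcal P_T(u)$ over sequences with $u_t\in\arg\min_{\mathcal X}f_t$ is denoted by $\mathcal P_T^\star$.

**Definition 2 (Dynamic Regret).** The universal dynamic regret against $u_1,\dots,u_T\in\mathcal X$ and the worst-case dynamic regret are
$$\text{UD-Regret}(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \text{WD-Regret}=\sum_{t=1}^T\big(f_t(x_t)-f_t^\star\big).$$

**Definition 3 (Minimax Regret).** For $D\le B\le DT$, let $\mathcal R_T(B)=\inf\sup\mathbb E[\text{WD-Regret}]$. The infimum is over randomized learners. The supremum is over cost sequences and subgradient oracles, fixed in advance, with $\mathcal P_T^\star\le B$.

**Remark 1.** Our algorithms are deterministic, and their bounds also hold against adaptive adversaries. Our lower bounds use costs with unique minimizers. They therefore also apply under the convention of Yang et al. (2016), who measure the longest path of minimizers.

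## 3 An Algorithm for Arbitrary Dimension

Fix $\epsilon\in(0,1]$ and let $\ell_t(v)=\langle\nabla_t,v-x_t\rangle$. Our surrogate cost is the linearized cost plus a distance penalty:
$$\hat f_t(v)=\ell_t(v)+\epsilon\|\nabla_t\|\operatorname{dist}(v,H_t)=\ell_t(v)+\epsilon\,\ell_t(v)^+.\tag{1}$$
The first lemma shows that a comparator pays the penalty only to the extent that it is suboptimal.

**Lemma 1.** For every $u\in\mathcal X$,
$$f_t(x_t)-f_t(u)\le-\hat f_t(u)+\epsilon\big(f_t(u)-f_t^\star\big).$$

*Proof.* Convexity gives $\ell_t(u)\le f_t(u)-f_t(x_t)$. Hence $f_t(x_t)-f_t(u)\le-\ell_t(u)$ and $\ell_t(u)^+\le f_t(u)-f_t^\star$. Substitute these into (1). ∎

We run an averaged form of Follow the Perturbed Leader (Kalai and Vempala, 2005) on the work function of the surrogate costs.

> **Algorithm 1: Penalized Work Function**
>
> **Parameters:** $L\ge1$, $\sigma=10G\sqrt L/\epsilon$, $\Lambda=\sigma(\sqrt d+\sqrt{2L})$. Set $W_1\equiv0$ on $\mathcal X$. In round $t$:
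>
> 1. Let $v_t(\theta)=\arg\max_{v\in\mathcal X}\{\langle\theta,v\rangle-W_t(v)\}$.
> 2. Play $x_t=\mathbb E\,v_t(\theta)$, where $\theta\sim\mathcal N(0,\sigma^2I_d)$.
> 3. Observe $\nabla_t$ and set $W_{t+1}(v)=\min_{w\in\mathcal X}\{W_t(w)+\hat f_t(w)+\Lambda\|v-w\|\}$.

For a continuous function $W$ on $\mathcal X$, define
$$W^*(\theta)=\max_{v\in\mathcal X}\{\langle\theta,v\rangle-W(v)\},\qquad\Psi(W)=\mathbb E\,W^*(\theta).$$
The function $W_t^*$ is convex and Lipschitz, and every maximizer in step 1 is a subgradient of it. Thus, for almost every $\theta$, the maximizer is unique and equals $\nabla W_t^*(\theta)$.

The next lemma is the standard privacy estimate for Gaussian noise. Abernethy et al. (2019) used estimates of this kind to prove small-loss bounds.

**Lemma 2.** Let $Z\sim\mathcal N(0,\sigma^2)$, $c=\sqrt{1+\epsilon}$ and $\beta=De^{-L}/2$. For every measurable $h:\mathbb R\to[0,D]$ and every $|s|\le2G$,
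$$\mathbb E\,h(Z+s)\le c\,\mathbb E\,h(Z)+\beta.$$

*Proof.* Assume $s\ne0$. The log-density ratio of $Z+s$ to $Z$, evaluated at $Z+s$, equals $sZ/\sigma^2+s^2/(2\sigma^2)$. Note that $\ln c\ge\epsilon/3$. The probability that the log-ratio exceeds $\ln c$ is the standard normal tail at
$$\frac{\sigma\ln c}{|s|}-\frac{|s|}{2\sigma}\ge\frac53\sqrt L-\frac1{10}\ge\sqrt{2L}.$$
This tail is at most $e^{-L}/2$. Bound $h$ by $D$ on that event, and change measure on its complement. ∎

We now show that adding a surrogate cost barely increases the potential $\Psi$.

**Lemma 3.** In every round, $\Psi(W_t+\hat f_t)\le\Psi(W_t)+\frac32GDe^{-L}$.

*Proof.* We may assume $b=\|\nabla_t\|>0$. Put $a=\nabla_t/b$ and write $\theta=\theta_\perp+Za$, where $\theta_\perp\perp a$ is independent of $Z\sim\mathcal N(0,\sigma^2)$. Define the convex function
$$\phi(z)=\mathbb E\,W_t^*(\theta_\perp+za)-z\langle a,x_t\rangle.$$
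For almost every $z$, we have $\phi'(z)=\mathbb E\langle a,v_t(\theta_\perp+za)-x_t\rangle$. Hence $|\phi'|\le D$, and the choice of $x_t$ gives $\mathbb E\,\phi'(Z)=0$. Also, $\mathbb E\,\phi(Z)=\Psi(W_t)$.

By (1), $\hat f_t\ge\kappa\ell_t$ for *every* $\kappa\in[1,1+\epsilon]$. Therefore
$$(W_t+\hat f_t)^*(\theta)\le W_t^*(\theta-\kappa ba)+\kappa b\langle a,x_t\rangle.$$
Average over $\theta_\perp$, choose $\kappa$ separately for each value of $Z$, and then average over $Z$. This yields
$$\Psi(W_t+\hat f_t)\le\mathbb E\min_{\kappa\in[1,1+\epsilon]}\phi(Z-\kappa b).$$
Since $s\mapsto\phi'(z-s)$ is non-increasing and $1+\epsilon=c^2$,
$$\min_\kappa\phi(z-\kappa b)-\phi(z)=\int_0^b\phi'(z-s)^-\,ds-\int_0^{c^2b}\phi'(z-s)^+\,ds.$$
The extra length of the second integral comes from the penalty.

Let $m_\pm=\mathbb E\,\phi'(Z)^\pm$. For $0\le s\le2G$, two applications of Lemma 2 give
$$\mathbb E\,\phi'(Z-s)^-\le c\,m_-+\beta,\qquad\mathbb E\,\phi'(Z-s)^+\ge(m_+-\beta)/c.$$
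Consequently,
$$\Psi(W_t+\hat f_t)-\Psi(W_t)\le cb\,(m_--m_+)+(1+c)\,b\beta.\tag{2}$$
The first term vanishes because $\mathbb E\,\phi'(Z)=0$. The second is at most $\frac32GDe^{-L}$. ∎

**Theorem 4 (Dynamic Regret of Algorithm 1).** For every sequence $u$ in $\mathcal X$,
$$\text{UD-Regret}(u)\le\epsilon\sum_{t=1}^T\big(f_t(u_t)-f_t^\star\big)+\frac{15G}{\epsilon}\big(\sqrt{dL}+L\big)\big(D+\mathcal P_T(u)\big)+\frac{9GDTe^{-L}}{\epsilon}.$$
In particular, for $\epsilon=1$,
$$\text{WD-Regret}\le15G\big(\sqrt{dL}+L\big)(D+\mathcal P_T^\star)+9GDTe^{-L}.$$

*Proof.* **Bounding the Potential:** For $v,w\in\mathcal X$, we have $\langle\theta,v-w\rangle-\Lambda\|v-w\|\le D(\|\theta\|-\Lambda)^+$. It follows that
$$W_{t+1}^*(\theta)\le(W_t+\hat f_t)^*(\theta)+D(\|\theta\|-\Lambda)^+.$$
Gaussian concentration gives $\Pr(\|\theta\|>\sigma(\sqrt d+r))\le e^{-r^2/2}$ for $r\ge0$. Hence
$$\mathbb E(\|\theta\|-\Lambda)^+\le\sigma\int_{\sqrt{2L}}^\infty e^{-r^2/2}\,dr\le\frac{\sigma e^{-L}}{\sqrt{2L}}\le\frac{7.1\,Ge^{-L}}{\epsilon}.$$
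Together with Lemma 3, this shows that $\Psi(W_t)$ grows by at most $9GDe^{-L}/\epsilon$ per round. Initially, $\Psi(W_1)\le D\,\mathbb E\|\theta\|\le\Lambda D$.

**Bounding Regret:** Unrolling step 3 along $u$ gives $W_{T+1}(u_T)\le\sum_t\hat f_t(u_t)+\Lambda\mathcal P_T(u)$. Since $\mathbb E\,\theta=0$, we also have $\Psi(W_{T+1})\ge-W_{T+1}(u_T)$. Therefore
$$-\sum_{t=1}^T\hat f_t(u_t)\le\Lambda\big(D+\mathcal P_T(u)\big)+\frac{9GDTe^{-L}}{\epsilon}.$$
Now apply Lemma 1 and $\Lambda\le15G(\sqrt{dL}+L)/\epsilon$. ∎

**Computational aspects:** Evaluating $v_t(\theta)$ is a convex program over $\mathcal X^t$. If $x_t\in\mathcal X$ is within distance $\zeta$ of the exact mean, the first term in (2) is at most $\sqrt2G\zeta$. Averaging $T^2$ independent samples gives $\mathbb E\,\zeta\le D/T$. Sampling thus adds at most $\sqrt2GD$ to the expected regret bound.

## 4 An Optimal Algorithm for Fixed Dimension

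Our second algorithm proposes the sum of a *center* and an *offset*. The center chases the feasible halfspaces, so its constraint violation is bounded in terms of $\mathcal P_T^\star$. The offset searches for a distant minimizer and converts the unobserved regret into observed violation by the center. Throughout, $O_k(\cdot)$ hides constants that depend only on $k$.

### 4.1 Preliminaries: Chasers and Probes

We use the following result on chasing convex functions.

**Theorem 5 (Sellke, 2020).** There is a deterministic algorithm that starts at a given $\tilde y_1\in\mathbb R^k$ and moves to $\tilde y_{t+1}$ after seeing a convex function $c_t:\mathbb R^k\to[0,\infty)$, with the following guarantee. For every $n$ and every $v_1,\dots,v_n\in\mathbb R^k$, with $v_0=\tilde y_1$,
$$\sum_{t=1}^n\big(\|\tilde y_{t+1}-\tilde y_t\|+c_t(\tilde y_{t+1})\big)\le(k+1)\sum_{t=1}^n\big(\|v_t-v_{t-1}\|+c_t(v_t)\big).$$

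A distance penalty confines this algorithm to a prescribed set.

**Lemma 6 (Chaser).** Let $F\subseteq\mathbb R^k$ be nonempty, compact and convex, and let $\eta\in(0,1]$. There is an algorithm that outputs $y_t\in F$ *before* seeing a nonnegative, convex, 1-Lipschitz function $h_t$ on $\mathbb R^k$, and that satisfies
$$\sum_{t=1}^n\big(\|y_{t+1}-y_t\|+\eta h_t(y_t)\big)\le2(k+1)\Big(\operatorname{diam}F+\mathcal P_n(v)+\eta\sum_{t=1}^nh_t(v_t)\Big)$$
for every $n$ and every sequence $v$ in $F$. We call the left side the chaser's *cost*.

*Proof.* Apply Theorem 5 to $c_t=\eta h_t+\operatorname{dist}(\cdot,F)$, starting in $F$, and output $y_t=\operatorname{Proj}_F(\tilde y_t)$. Projection does not increase movement. By the Lipschitz property, $\eta h_t(y_t)\le\|y_{t+1}-y_t\|+c_t(\tilde y_{t+1})$. Each round therefore costs at most twice as much as in Theorem 5. The penalty vanishes on $v$. ∎

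Fix $L\ge3$ and $\delta=e^{-L}$. An *online rule* in $\mathbb R^k$ outputs a vector of norm at most one in each round. It then receives an arbitrary input $a_t$ with $\|a_t\|\le1$.

**Definition 4 (Probe).** For an online rule with outputs $z_t$, put $p_t=\langle a_t,z_t\rangle^+$ and $q_t=\langle a_t,z_t\rangle^-$. For $K,A\ge1$, the rule is a *$(K,A)$-probe* if, for all inputs, every interval $I$, and every sequence $w$ in the unit ball,
$$\sum_{t\in I}p_t\le A+A\sum_{t\in I}(q_t+\delta),\tag{P1}$$
$$\sum_{t\in I}\langle a_t,w_t\rangle^-\le K\big(1+\mathcal P_I(w)\big)+A\sum_{t\in I}\big(\langle a_t,w_t\rangle^++q_t+\delta\big).\tag{P2}$$

In our application, $q_t$ is the center's violation, $p_t$ is the offset's overshoot, and $w_t$ is the position of the minimizer relative to the center.

**Theorem 7 (Existence of Probes).** For every $k\ge0$ and $\lambda\ge2$, there is a deterministic $(K,A)$-probe in $\mathbb R^k$ with
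$$K=O_k\Big(\frac L{\ln\lambda}+\lambda^{2^k}\Big),\qquad A=O_k\big(\lambda^{2^k-1}\big).$$

The proof, by induction on $k$, is in the Appendix. The length of the offset can grow by a factor $\lambda$ in one round, so it crosses the range $[\delta,1]$ in $L/\ln\lambda$ such rounds. Its direction is found using a probe in one dimension fewer.

### 4.2 The Second Algorithm: Design and Analysis

By rescaling, assume $D=G=1$.

> **Algorithm 2: Chase and Probe**
>
> **Parameters:** $L\ge3$, $\lambda=\max\{2,L^{1/2^{d+2}}\}$. Start a chaser on $\mathcal X$ with $\eta=1$, and the probe of Theorem 7 in $\mathbb R^d$. In round $t$:
>
> 1. Get $y_t$ from the chaser and $z_t$ from the probe. Put $\tilde x_t=y_t+z_t$.
> 2. Play $x_t=\operatorname{Proj}_{\mathcal X}(\tilde x_t)$ and observe $\nabla_t$.
> 3. Let $\nu_t$ be the unit vector along $\tilde x_t-x_t$, or zero if $\tilde x_t=x_t$. Put $a_t=(\nabla_t+\nu_t)/2$.
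> 4. Send $a_t$ to the probe, and the penalty $h_t(v)=\langle a_t,v-\tilde x_t\rangle^+$ to the chaser.

Step 3 adds a subgradient of $\operatorname{dist}(\cdot,\mathcal X)$, as in the reduction of Cutkosky and Orabona (2018).

**Analysis:** Let $u$ be a sequence of minimizers with path length $\mathcal P_T^\star$, and put $r_t=\langle a_t,\tilde x_t-u_t\rangle$. The projection inequality gives $\langle\nu_t,\tilde x_t-u_t\rangle\ge\|\tilde x_t-x_t\|$. Hence
$$2r_t\ge\langle\nabla_t,x_t-u_t\rangle\ge f_t(x_t)-f_t^\star\ge0.\tag{3}$$
Write $S=1+\mathcal P_T^\star+\delta T$.

**Bounding the Violation:** By (3), $h_t(u_t)=0$. Moreover, $h_t(y_t)=q_t$. Lemma 6, followed by (P1), yields
$$\mathcal P_T(y)+\sum_tq_t=O_d(S),\qquad\sum_tp_t=O_d(AS).\tag{4}$$

**Bounding Regret:** The sequence $w_t=u_t-y_t$ lies in the unit ball and has path length $O_d(S)$. Since $0\le r_t=\langle a_t,z_t\rangle-\langle a_t,w_t\rangle$, we have
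$$\langle a_t,w_t\rangle^+\le p_t,\qquad r_t\le p_t+\langle a_t,w_t\rangle^-.$$
Now (P2) and (4) give $\sum_tr_t=O_d((K+A^2)S)$.

Our choice of $\lambda$ ensures that $\lambda^{2^{d+1}}=O_d(\sqrt L)$ and $L/\ln\lambda\le2^{d+2}L/\ln L$. Since $\sqrt L\le L/\ln L$, Theorem 7 gives $K+A^2=O_d(L/\ln L)$. Using (3) and undoing the rescaling, we obtain the following result.

**Theorem 8 (Dynamic Regret of Algorithm 2).** There is a constant $C_d$, depending only on $d$, such that for every $L\ge3$,
$$\text{WD-Regret}\le C_d\,G\,\frac L{\ln L}\,\big(D+\mathcal P_T^\star+DTe^{-L}\big).$$

**Comparison between Algorithm 1 and Algorithm 2:** Algorithm 2 saves a factor $\ln L$, but our bound on $C_d$ is doubly exponential in $d$. Algorithm 1 is therefore preferable in high dimension. With $L=3+\ln T$, neither algorithm needs any information about the path length.

## 5 Lower Bounds and the Minimax Rate

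The first construction below hides the *scale* of a jump. Testing the scales one at a time is slow, while skipping a scale risks a costly overshoot. The second repeats the standard coordinate-by-coordinate construction for a fixed target (see Gupta et al., 2026).

**Theorem 9 (Lower Bounds).** Let $D\le B\le DT$.

(a) If $n\ge2$ is an integer with $n^{2n}\le TD/B$, then $\mathcal R_T(B)\ge GBn/256$.

(b) If $\mathcal X$ contains a $k$-dimensional Euclidean ball of diameter $D$, and $1\le k\le TD/B$, then $\mathcal R_T(B)\ge GB\sqrt k/8$.

*Proof of (a).* Choose coordinates so that $\mathcal X$ contains the segment from $0$ to $De_1$. Write $x=(x^{(1)},x^\perp)$ and use the costs
$$f_t(x)=\tfrac G2\big(|x^{(1)}-s_t|+\|x^\perp\|\big).$$
The oracle's first coordinate is $-G/2$ if $x^{(1)}<s_t$, and $G/2$ otherwise. Its other coordinates do not depend on $s_t$. The learner thus makes one comparison per round. We call $|x_t^{(1)}-s_t|$ its error.

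**One Block:** Put $M_j=\frac D4n^{2(j-n)}$ for $j\in[n]$, and let
$$\rho=\Big(\sum_{j=1}^nM_j^{-1}\Big)^{-1}\ge\frac{M_1}2.$$
Draw $J$ with $\Pr(J=j)=\rho/M_j$, so that $\mathbb E\,M_J=n\rho$. Keep the target at $M_J$ for $n$ rounds.

Condition on the earlier history and on the learner's randomness. Let $\xi_i$ be its $i$-th query in the block when all earlier answers in the block place the target to the right. There are two cases.

- Suppose some $j\le n-1$ has $\xi_j\ge M_{j+1}/2$, and take the first such $j$. All earlier queries are below $M_j$. If $J=j$, the learner therefore queries $\xi_j$ and errs by at least $(n^2/2-1)M_j\ge n^2M_j/4$. The expected error is at least $\rho n^2/4$.
- Otherwise, when $J=j$, the first $j-1$ queries are all below $M_j/2$. The expected error is at least $\sum_j\rho(j-1)/2\ge\rho n^2/8$.

**Enforcing the Budget:** Use $N=\lceil B/(8n\rho)\rceil$ blocks with independent draws $J_1,\dots,J_N$. They fit in the horizon because
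$$Nn\le(B/D)\,n^{2n-2}+n\le(B/D)\,n^{2n}\le T.$$
Call block $b$ *active* if $\sum_{i<b}M_{J_i}\le B/4$. In inactive blocks and leftover rounds, set $s_t=0$. The path length is then always at most $2(B/4+D/4)\le B$.

Since $(N-1)n\rho\le B/8$, Markov's inequality shows that each block is active with probability at least $1/2$. This event is independent of the block's own draw. The expected regret is therefore at least
$$\frac G2\cdot\frac N2\cdot\frac{\rho n^2}8\ge\frac{GBn}{256}.$$
The costs were drawn independently of the learner, so some fixed sequence attains this bound. ∎

*Proof of (b).* Center the ball at the origin, in the span of the first $k$ coordinates. Use $\lfloor B/D\rfloor$ blocks of $k$ rounds, and repeat the last cost afterwards. For each block, draw a fresh $u$ uniformly from $[-\rho,\rho]^k\times\{0\}^{d-k}$, where now $\rho=D/(2\sqrt k)$. In round $i$ of the block, use
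$$f(x)=G\max\{|x^{(i)}-u^{(i)}|,\ \alpha\|x-u\|\},\qquad0<\alpha\le1.$$
The unique minimizer is $u$, so the path length is at most $B$.

Consider the idealized game whose feedback is always $G\operatorname{sign}(x^{(i)}-u^{(i)})e_i$. In that game, the $i$-th action of a block is independent of $u^{(i)}$, so its expected regret is at least $G\rho/2$. The real game agrees with the idealized one unless $|x^{(i)}-u^{(i)}|\le\alpha D$ in one of these rounds. This has probability at most $T\alpha D/\rho$. Letting $\alpha\to0$ gives
$$\mathcal R_T(B)\ge\lfloor B/D\rfloor\,kG\rho/2\ge GB\sqrt k/8.\qquad∎$$

**Corollary 10 (Minimax Regret).** Let $D\le B\le DT$, $\tau=TD/B$ and $L=3+\ln\tau$. For every decision set $\mathcal X\subseteq\mathbb R^d$ of diameter $D$,
$$\mathcal R_T(B)=\Theta_d\Big(GB\,\frac L{\ln L}\Big).$$
If $\mathcal X$ is a $d$-dimensional Euclidean ball, then, up to absolute constants,
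$$\min\{\sqrt d,\sqrt\tau\}+\frac L{\ln L}\ \lesssim\ \frac{\mathcal R_T(B)}{GB}\ \lesssim\ \min\{\sqrt{dL}+L,\ \sqrt\tau\}.$$

*Proof.* Since $DTe^{-L}\le B$, the upper bounds follow from Theorems 4 and 8 and from the $O(G\sqrt{TDB})$ bound for online gradient descent (Yang et al., 2016).

For $\tau\ge16$, the largest $n$ allowed in Theorem 9(a) is of order $L/\ln L$. For $\tau<16$, use Theorem 9(b) with $k=1$, which applies to every $\mathcal X$. For the ball, also apply Theorem 9(b) with $k=\min\{d,\lfloor\tau\rfloor\}$. ∎

**Remark 2.** For fixed $c>0$ and $B\le DT^{1-c}$, Algorithm 2 with $L=3+\ln T$ attains the minimax rate without knowing $B$.

**Extension to search with a drifting target:** In contextual search, the learner sees a unit vector $\chi_t$, guesses the value $\langle\chi_t,u_t\rangle$, and learns whether its guess was too high. If it guesses $\langle\chi_t,x_t\rangle$, this bit determines a subgradient of $f_t(x)=|\langle\chi_t,x-u_t\rangle|$. Theorems 4 and 8 therefore bound the total absolute error in terms of the movement of $u$. For $d=1$, Corollary 10 and the comparison-based constructions above give the optimal symmetric loss under a total movement budget in the model of Paes Leme et al. (2021).

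## 6 Conclusion

Viewing subgradients as constraints, and penalizing their violation, removes the polynomial dependence on the horizon from nonsmooth worst-case dynamic regret in fixed dimension. Observing one subgradient instead of the entire function costs a factor of exactly $\Theta_d(L/\ln L)$. The sharp joint dependence on $d$ and $L$ remains open. In particular, we do not know whether $\sqrt{dL}$ in Theorem 4 can be replaced by $\sqrt d$.

## Appendix: Proof of Theorem 7

We learn a direction and a magnitude separately, a decomposition used by Cutkosky and Orabona (2018). Adjusting a step size multiplicatively from sign feedback goes back at least to Jayant (1970).

An online rule with outputs $\omega_t$ is a *$(K',A')$-direction finder*, where $K',A'\ge1$, if for all inputs, every interval $I$, and every sequence $w$ of **unit** vectors,
$$\sum_{I}\big(\langle a_t,\omega_t\rangle^++\langle a_t,w_t\rangle^-\big)\le K'\big(1+\mathcal P_I(w)\big)+A'\sum_{I}\big(\langle a_t,\omega_t\rangle^-+\langle a_t,w_t\rangle^++\delta\big).\tag{5}$$

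### A.1 Finding the Direction

**Lemma 11.** A $(K,A)$-probe in $\mathbb R^{k-1}$ with $K\ge A^2$ yields an $(O_k(K),O_k(A^2))$-direction finder in $\mathbb R^k$.

*Proof.* In this proof, $\lesssim$ hides constants depending only on $k$. Set
$$R=2\sqrt k,\qquad\Gamma=8(k+1)R,\qquad\eta=A^2/K\le1.$$
For $e\in\{\pm e_1,\dots,\pm e_k\}$, let $F_e=\{v:\langle v,e\rangle=1,\ \|v\|\le R\}$.

The rule works in phases and cycles through the $2k$ choices of $e$. Each phase starts two fresh subroutines:

- a chaser on $F_e$, with parameter $\eta$, penalties $h_t(v)=\langle a_t,v\rangle^+$, and outputs $y_t$;
- a probe in $e^\perp$, which receives the projection of $a_t$ onto $e^\perp$ and outputs $z_t$.

The rule outputs $\omega_t=(y_t+z_t)/(R+1)$. A phase ends after the first round in which the chaser's cost exceeds $\Gamma$. One round costs at most $3R$, so each phase costs at most $\Gamma+3R$.

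Fix an interval $I$ and a sequence $w$ of unit vectors.

**Bounding the Number of Phases:** Suppose that $J\subseteq I$ consists of $2k$ consecutive completed phases. We claim that
$$\mathcal P_J(w)+\eta\sum_Jh_t(w_t)\ge1/R.\tag{6}$$
Assume otherwise. In the first round of $J$, some $e$ satisfies $\langle w_t,e\rangle\ge1/\sqrt k=2/R$. Hence $\langle w_t,e\rangle\ge1/R$ throughout $J$. The points $v_t=w_t/\langle w_t,e\rangle$ then lie in $F_e$ and satisfy
$$\|v_{t+1}-v_t\|\le2R^2\|w_{t+1}-w_t\|,\qquad h_t(v_t)\le R\,h_t(w_t).$$
By Lemma 6, the phase of $J$ that uses $e$ costs at most $2(k+1)(2R+2R)=\Gamma$. That phase could not have ended, which proves (6).

All but at most two of the phases meeting $I$ are completed and contained in $I$. Group these into disjoint runs of $2k$ phases and apply (6). The number $N$ of phases meeting $I$ then satisfies
$$KN\lesssim K\big(1+\mathcal P_I(w)\big)+A^2\sum_I\langle a_t,w_t\rangle^+.\tag{7}$$

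**Bounding One Phase:** Now let $J$ be the intersection of $I$ with a single phase, which uses $e$. Put $b_t=\langle a_t,y_t\rangle$, let $p_t,q_t$ refer to the probe of this phase, and define
$$\gamma_t=b_t+p_t-q_t=(R+1)\langle a_t,\omega_t\rangle,\qquad E_J=K+A^2\sum_J(\gamma_t^-+\delta).$$
The bound on the cost of a phase gives $\mathcal P_J(y)\lesssim1$ and $A^2\sum_Jb_t^+\lesssim K$. Since $p_tq_t=0$, we also have
$$q_t\le b_t^++\gamma_t^-,\qquad b_t^-\le\gamma_t^-+p_t,\qquad\gamma_t^+\le b_t^++p_t.$$
The first inequality yields $A^2\sum_J(q_t+\delta)\lesssim E_J$. Then (P1) and $A^2\le K$ yield $A\sum_Jp_t\lesssim E_J$. Using the other two inequalities, we conclude that
$$A\sum_J\big(|b_t|+\gamma_t^++q_t+\delta\big)\lesssim E_J.\tag{8}$$

Define $w_t'=w_t-\langle w_t,e\rangle y_t$, which lies in $e^\perp$. It satisfies
$$\|w_t'\|\le R+1,\qquad\mathcal P_J(w')\le(R+1)\mathcal P_J(w)+\mathcal P_J(y),\qquad|\langle a_t,w_t-w_t'\rangle|\le|b_t|.$$
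Apply (P2) to $w'/(R+1)$ and use (8). This gives
$$\sum_J\big(\gamma_t^++\langle a_t,w_t\rangle^-\big)\lesssim E_J+K\mathcal P_J(w)+A\sum_J\langle a_t,w_t\rangle^+.$$
Summing over the $N$ phases and applying (7) proves (5). ∎

### A.2 Finding the Magnitude

**Lemma 12.** For every $\lambda\ge2$, a $(K',A')$-direction finder in $\mathbb R^k$ yields a $(2K'+L/\ln\lambda,\ 2\lambda A')$-probe in $\mathbb R^k$.

*Proof.* Start with $m_1=\delta$. Given the finder's output $\omega_t$, output $z_t=m_t\omega_t$. After receiving $a_t$, put
$$\gamma_t=\langle a_t,\omega_t\rangle,\qquad\mu_t=\min\{1,A'\gamma_t^-\},\qquad m_{t+1}=\operatorname{Proj}_{[\delta,1]}\big(m_t\lambda^{\mu_t-\gamma_t^+}\big).$$
Send $a_t$ to the finder if $\mu_t<1$, and send zero otherwise. Note that $p_t=m_t\gamma_t^+$ and $m_t\mu_t\le A'q_t$. At most one of $\mu_t$ and $\gamma_t^+$ is nonzero.

**Verifying (P1):** For $x\in[0,1]$, convexity gives $\lambda^x\le1+\lambda x$ and $\lambda^{-x}\le1-x/2$. Hence
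$$m_{t+1}\le m_t+\lambda A'q_t-p_t/2+\delta.$$
Summing over $I$ and using $0\le m_t\le1$ proves (P1).

**Verifying (P2):** In a round with $\mu_t=1$, every unit vector $\bar w_t$ satisfies $\gamma_t^++\langle a_t,\bar w_t\rangle^-\le\mu_t$. In every other round, $A'\gamma_t^-=\mu_t$. Apply (5) to the inputs actually sent. For any interval $J$ and any unit vectors $\bar w_t$, it yields
$$\sum_J\langle a_t,\bar w_t\rangle^-\le K'\big(1+\mathcal P_J(\bar w)\big)+\sum_J(\mu_t-\gamma_t^+)+A'\sum_J\big(\langle a_t,\bar w_t\rangle^++\delta\big).\tag{9}$$

Fix a level $s\in(0,1)$ and put $\psi_t=\log_\lambda\min\{m_t,s\}$. We claim that
$$\mu_t-\gamma_t^+\le\psi_{t+1}-\psi_t+\mu_t\mathbf 1\{\lambda m_t>s\}.$$
If $\gamma_t>0$, this follows from $m_{t+1}\ge m_t\lambda^{-\gamma_t}$. If $\gamma_t\le0$, then $\psi_{t+1}\ge\psi_t$, and the increase is exactly $\mu_t$ whenever $\lambda m_t\le s$. This proves the claim. The values $\psi_t$ lie in an interval of length at most $L/\ln\lambda$, so
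$$\sum_J(\mu_t-\gamma_t^+)\le\frac L{\ln\lambda}+\sum_J\mu_t\mathbf 1\{\lambda m_t>s\}.\tag{10}$$

Now take any sequence $w$ in the unit ball. On each maximal subinterval $J\subseteq I$ on which $\|w_t\|>s$, apply (9) and (10) with $\bar w_t=w_t/\|w_t\|$. Sum over these subintervals, and integrate over $s\in(0,1)$. The terms integrate as follows.

- The terms $\langle a_t,\bar w_t\rangle^\pm$ integrate to $\langle a_t,w_t\rangle^\pm$. Each term $\delta$ contributes at most $\delta$.
- The number of subintervals integrates to $\|w_{\min I}\|+\sum_{t,t+1\in I}(\|w_{t+1}\|-\|w_t\|)^+$, which is at most $1+\mathcal P_I(w)$.
- Each step of $\bar w$ contributes $\min\{\|w_t\|,\|w_{t+1}\|\}\,\|\bar w_{t+1}-\bar w_t\|$. This is at most $\|w_{t+1}-w_t\|$, because projection onto a ball is non-expansive.
- The last summand in (10) contributes at most $\lambda m_t\mu_t\le\lambda A'q_t$.

Altogether,
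$$\sum_I\langle a_t,w_t\rangle^-\le\Big(2K'+\frac L{\ln\lambda}\Big)\big(1+\mathcal P_I(w)\big)+\lambda A'\sum_I\big(\langle a_t,w_t\rangle^++q_t+\delta\big),$$
which implies (P2). ∎

### A.3 Completing the Induction

The zero rule is a $(1,1)$-probe in dimension zero. Given a $(K_{k-1},A_{k-1})$-probe in dimension $k-1$, enlarge its first parameter to $K_{k-1}+A_{k-1}^2$. Lemmas 11 and 12 then produce a probe in dimension $k$ with
$$K_k=O_k\big(K_{k-1}+A_{k-1}^2\big)+\frac L{\ln\lambda},\qquad A_k=O_k\big(\lambda A_{k-1}^2\big).$$
By induction, $A_k=O_k(\lambda^{2^k-1})$ and $K_k=O_k(L/\ln\lambda+\lambda^{2^k})$. This proves Theorem 7. ∎
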